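\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\Cox{\hfill\square}
\def\ee{\epsilon}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\F{{\mathcal{F}}}
\def\one{{\bf 1}}
\def\wh{\hat{w}}

\begin{document}

\begin{center}
{\large \bf Network formation by reinforcement learning:
power laws for early trapping}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:}\\
Pemantle and Skyrms showed that in Three's Company, with discount
parameter $x$, there is probability at least $\delta$ that the population
stays well connected for a time exponential in $1/x$. We determine how far
$\delta$ can be improved. Take a fixed population of $N \geq 6$ agents with
unit initial propensities, each choosing two partners according to the
product of her own propensities for them. As $x \to 0$, the exceptional
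probability has exact order $x^{\gamma_N}$ for an explicit $\gamma_N$. We
also find the exponent of every possible pattern of early breakup. For the
three player Stag Hunt with $n \geq 6$ hunters of each type, we show that
the probability that some hare hunter keeps calling on stag hunters forever
has exact order $x^{4n/9 + 2/(9(n-3))}$.

\section{Introduction}

Every day, each person in a community invites two others to join her. The
members of a successful trio become more inclined to invite one another,
and every inclination fades by a factor $1-x$ per day. Pemantle and
Skyrms~\cite{PS04a} studied two versions of this story. In Three's Company
all trios succeed. In the three player Stag Hunt a hare hunter always
succeeds, while a stag hunter needs two companions of her own type.

Two of their findings concern what is likely when $x$ is small. The first
is a theorem: although Three's Company eventually breaks into cliques, with
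probability at least $\delta$ every pair is still meeting after time
$\exp(c_N/x)$. The second rests on a drift heuristic and on simulation: a
hare hunter becomes less likely to be trapped with stag hunters as $x$
decreases. In both cases the exceptional outcome runs against the mean
motion, and one might expect its probability to be exponentially small
in $1/x$.

We show that it is only polynomially small, and we find the power. For six
agents in Three's Company the exceptional probability has order $x^{12}$.
For six hunters of each type, the case simulated in~\cite{PS04a}, it has
order $x^{74/27}$. The lower bounds come from groups that never meet at all.
The upper bounds show that all other routes to the same outcome contribute
at most a constant multiple of this.

Throughout, the population is fixed and $x \to 0$. There are at least six
agents in Three's Company and at least six of each type in the Stag Hunt.
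Initial propensities equal~1, and choices follow the multilinear
rule~(\ref{eq:rule}). Sections~\ref{ss:three} and~\ref{ss:stag} state the
results. The proofs are in the appendix.

\section{Discounted reinforcement and its traps}

Discounting is one of the modifications of linear reinforcement proposed by
Roth and Erev~\cite{RE95}. Skyrms and Pemantle~\cite{SP00} applied it to
networks of pairwise visits and found that it produces traps. The traps of
Three's Company are the partitions into cliques of sizes 3, 4
and~5~\cite[Theorem~4.1]{PS04a}.

The closest earlier result to ours is~\cite[Theorem~4.2]{PS04a}, proved
in~\cite{PS04b}. It says that for $N \geq 6$ there are $\delta, c_N > 0$
such that, with probability at least $\delta$, all pairs meet after time
$\exp(c_N/x)$. The proof shows that the uniform network is a linearly stable
equilibrium and bounds the rate of escape from a neighborhood of it.
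Faure and Schreiber~\cite{FS14} and Marmet~\cite{Mar13} later obtained
exponential lower bounds on absorption times for general randomly perturbed
systems with an interior attractor, started from a quasi-stationary law.

These arguments concern a process whose steps are uniformly small. Three's
Company does not begin that way. Its $t$th step has relative size about
$1/t$ until time $1/x$, so the opening rounds are noisy however small $x$
may be. Our exponents are determined during this period. We know of no
earlier determination of them for either game.

\section{Mathematical background}

Write $\beta = 1-x$ and $L_t = 1 + \beta + \cdots + \beta^{t-1}$. The
simplest power law of our kind occurs in a discounted P\'olya urn with two
colors, each of initial weight $a$. The second color is never drawn with
probability
$$\prod_{t \geq 0} \left( 1 - \frac{a \beta^t}{2 a \beta^t + L_t} \right).$$
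Since $\sum_{t \geq 1} \beta^t / L_t = \log (1/x) + O(1)$, this has order
$x^a$.

The urn has no drift, whereas our networks drift away from their traps. A
stochastic approximation with nondegenerate noise does not converge to a
linearly unstable point~\cite{Pem90}. On the boundary, however, the noise
vanishes, and it is known from the two-armed bandit algorithm that such a
point can then capture the process~\cite{LPT04}.

For a network there are two further difficulties. The rate at which two
groups meet depends on their internal arrangements, so one must find the
arrangement that minimizes it. One must also exclude the possibility that
groups which have mixed are later separated by the mean motion itself.
This needs information about the flow far from the uniform network. We
obtain it from sums of logarithms of edge weights, a device borrowed from
the theory of permanence in population dynamics~\cite{HS98}. We also use the
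standard comparison of a process with its mean flow, as in~\cite{BW03}.

\section{Three's Company: early breakup} \label{ss:three}

\subsection{Specification of the model}

There are $N$ agents, with propensities $W(i,j,0) = 1$ for $i \neq j$ and
$W(i,i,t) = 0$. At each time $t \geq 0$ every agent $i$ forms a trio
$U(i,t)$. Given the history $\F_t$ of the rounds before $t$, these choices
are independent and
\begin{equation} \label{eq:rule}
\P \big( U(i,t) = \{i,j,l\} \mid \F_t \big) =
\frac{W(i,j,t) \, W(i,l,t)}{\sum_{j' < l'} W(i,j',t) \, W(i,l',t)} \, .
\end{equation}
For $i \neq j$ the update is
$$W(i,j,t+1) = \beta \, W(i,j,t) + \# \{ r : i,j \in U(r,t) \} \, .$$

Rule~(\ref{eq:rule}) is the one described in words in~\cite{PS04a,PS04b}.
It is also the one used in Lemma~7.2 of~\cite{PS04a} and in the stability
computation of~\cite{PS04b}. The displayed definition in those papers has a
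third factor, $W(j,l,t)$. That gives a different process, which we comment
on in Section~\ref{ss:discussion}.

\subsection{Analysis of the model}

Two agents {\em meet} at time $t$ if they belong to a common trio $U(r,t)$.
Join two agents if they meet at some time $t \geq T$, and let $\Pi(T)$ be
the partition into connected components. Its blocks have size at least~3.
For any partition $\pi$ with blocks of size at least~3, put
\begin{equation} \label{eq:gamma}
\gamma(\pi) = \sum_{B \in \pi} |B| \, (N - |B|) \, \frac{|B|-1}{3(|B|-2)} \, .
\end{equation}
We write $p \asymp x^\gamma$ if $p / x^\gamma$ lies between two positive
constants for all sufficiently small $x$. The constants depend only on the
size of the population.

\begin{thm} \label{th:partition}
For each $N \geq 6$ there are $c_N, c, C > 0$ with the following property.
Let $\pi$ be a partition into at least two blocks, all of size at least~3.
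Then, uniformly in $0 \leq T \leq \exp(c_N/x)$,
$$\P (\Pi(T) = \pi) \asymp x^{\gamma(\pi)} \, .$$
Moreover, for small $x$ and all $t \geq 1$, the conditional probability
given $\Pi(T) = \pi$ that members of different blocks meet before time $t$
is at most $C (xt)^c$.
\end{thm}

Thus groups that separate early have typically had no contact before a time
of order $1/x$. The theorem also sharpens the statement in~\cite{PS04a} that
every trap is possible. Blocks of sizes 3, 4 and~5 cannot split further, so
each trap $\pi$ is the final outcome with probability at least a constant
times $x^{\gamma(\pi)}$.

The next theorem gives the best possible $\delta$
in~\cite[Theorem~4.2]{PS04a}, up to a constant factor in $1-\delta$. Define
$$\gamma_N = \begin{cases}
\dfrac{(N-3)(3N-14)}{N-5} & \mbox{if } N = 6, 7 \mbox{ or } N \geq 12, \\[2ex]
\dfrac{2(N-4)(5N-28)}{3(N-6)} & \mbox{if } 8 \leq N \leq 11 .
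\end{cases}$$

\begin{thm} \label{th:delta}
For each $N \geq 6$ there is a $c_N > 0$ such that, uniformly in
$0 \leq T \leq \exp(c_N/x)$,
$$\P (\mbox{some pair of agents never meets from time $T$ on})
\asymp x^{\gamma_N} \, .$$
Given that $\Pi(T)$ has more than one block, with probability tending to~1
it has exactly two. The smaller then has size~4 if $8 \leq N \leq 11$ and
size~3 otherwise, again with probability tending to~1.
\end{thm}

For $N = 6, \ldots, 12$ the exponents are $12$, $14$, $16$, $170/9$, $22$,
$126/5$ and $198/7$. The exceptional range reflects a competition. A trio
has fewer links to the outside than a foursome has, but its members are more
likely to use any given one of them. Since the lower bound holds even at
$T = 0$, no reduction of $c_N$ will improve the order of $1 - \delta$.

\section{The three player stag hunt: sub-optimal traps} \label{ss:stag}

\subsection{Specification of the model}

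Now $N = 2n$, with $n$ hare hunters and $n$ stag hunters. The initial
propensities and the rule~(\ref{eq:rule}) are unchanged. With the payoffs
of~\cite{PS04a}, the update for $j \neq i$ is
$$W(i,j,t+1) = \beta \, W(i,j,t) + 3 \, \# \{ r : i,j \in U(r,t) \}$$
if $i$ is a hare hunter, and
$$W(i,j,t+1) = \beta \, W(i,j,t) + 4 \, \# \{ r : i,j \in U(r,t)
\mbox{ and $U(r,t)$ consists of stag hunters} \}$$
if $i$ is a stag hunter. In particular, a hare hunter is reinforced even
when the invitation came from a stag hunter.

\subsection{Analysis of the model}

Call the outcome {\em sub-optimal} if some hare hunter invites stag hunters
infinitely often. For $n = 6$, the simulations in~\cite[Section~5.2]{PS04a}
found a hare hunter still attached to stag hunters in 384 of 1,000 runs at
$x = .5$, in 6 at $x = .2$, and in none at $x = .1$.

\begin{thm} \label{th:stag}
For each $n \geq 6$,
$$\P (\mbox{the outcome is sub-optimal}) \asymp x^{\alpha_n}, \qquad
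\alpha_n = \frac{4n}{9} + \frac{2}{9(n-3)} \, .$$
The probability that a given hare hunter never meets another hare hunter has
the same order.
\end{thm}

There is no restriction on time here. Outside an event of probability
$O(x^{\alpha_n})$, the hare hunters stop inviting stag hunters for good
before their own network breaks up.

\subsection{Further discussion} \label{ss:discussion}

Pemantle and Skyrms suggest that unstable equilibria can generally be
ignored when $x$ is small. Our results support this as a statement about
typical behavior, since the exceptional probabilities tend to zero. The size
of those probabilities, however, is fixed by unstable equilibria. Each
exponent is the total rate of first contacts between groups, per unit of
$\log t$, at an equilibrium in which the groups are separated.

If the third factor $W(j,l,t)$ is put into the choice rule of Three's
Company, then $\delta$ cannot even tend to~1. Fix a nontrivial partition into
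blocks of size at least~3, and suppose that no trio has crossed it before
time $t \geq 1$. By her own past choices, each agent has a trio within her
block whose three weights are all at least $c L_t$. A crossing trio has two
weights equal to $\beta^t$ and a third that is $O(L_t)$. Her odds of crossing
are therefore $O(\beta^{2t}/L_t^2) = O(t^{-2})$. Hence the probability that
no crossing ever occurs is bounded below uniformly in $x$.

\section{Conclusion}

In both games the exponential stability of the medium run is accompanied by
a polynomial chance of missing it altogether. The exponents can be computed
exactly because the cheapest way to keep groups apart is for them not to
meet. We have not identified the constants in front of the powers, our
estimates are not uniform in the population size, and the Stag Hunt with
$n \leq 5$ is not covered.

\section{Appendix: proofs of Theorems~\ref{th:partition}, \ref{th:delta}
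and~\ref{th:stag}}

The letters $c$ and $C$ denote positive constants that may change from line
to line. They depend only on the population size and on parameters already
fixed. We always assume that $x$ is sufficiently small.

\subsection{A common description of the two games}

Call stag hunters {\em passive} and all other agents {\em active}. Let $A$
be the set of active agents and $n = |A|$, so that $n = N$ in Three's
Company. An {\em edge} is a pair with at least one active member. In the
Stag Hunt, divide the hare hunters' propensities by~3. In either game the
active agents' propensities now form a vector $W(t)$ indexed by edges. Its
initial entries are $a$, where $a = 1$ in Three's Company and $a = 1/3$ in
the Stag Hunt. A trio $U$ adds to it the indicator vector $\one_U$ of the
edges in $U$.

For a vector $w$ of edge weights and $i \in A$, let
$$d_i = \sum_j w_{ij}, \qquad Z_i = \sum_{j<l} w_{ij} w_{il}, \qquad
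r(w) = \sum_{i \in A} \sum_{j<l} \frac{w_{ij} w_{il}}{Z_i} \,
\one_{\{i,j,l\}} \, .$$
For active $i$ and $j$ we have
\begin{equation} \label{eq:r}
r_{ij}(w) = w_{ij} \left( \frac{d_i - w_{ij}}{Z_i} + \frac{d_j - w_{ij}}{Z_j}
\right) + \sum_{l \in A \setminus \{i,j\}} \frac{w_{il} w_{lj}}{Z_l} \, .
\end{equation}

Let $\Delta$ be the polytope of vectors $w = \sum_U \mu_U \one_U$ with
$\mu = \sum_{i \in A} \mu^i$, where each $\mu^i$ is a probability vector on
the trios containing $i$. Let $\Delta^+ \supseteq \Delta$ be the set of
nonnegative combinations of the $\one_U$ for which $2 \leq d_i \leq 3N$ for
all $i \in A$. On $\Delta^+$ we have $w_{ij} \leq d_i/2$, and therefore
\begin{equation} \label{eq:Z}
d_i^2/4 \leq Z_i \leq d_i^2/2 \, .
\end{equation}
So $r$ is a Lipschitz map from $\Delta^+$ to $\Delta$, and the equation
$w' = r(w) - w$ defines a flow $(\Phi_s)_{s \geq 0}$ on $\Delta$.

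For $S \subseteq A$, let $\chi_S(w)$ be the total weight between $S$ and
$A \setminus S$. A partition $\pi$ of $A$ is always assumed to have blocks
of size at least~3 in Three's Company; in the Stag Hunt it is arbitrary. A
{\em cross edge} joins active agents in different blocks, and a trio
{\em crosses} if it contains such an edge. Let $\chi_\pi(w)$ be the total
weight on cross edges, and let
$\Delta_\pi = \{ w \in \Delta : \chi_\pi(w) = 0 \}$.

Put $f_k = (k-1)/(3(k-2))$ for $k \geq 3$, except that in the Stag Hunt we
use
$$f_1 = n/(n-1), \qquad f_2 = 2/3, \qquad f_3 = 1/2 \, .$$
Extending~(\ref{eq:gamma}), define
$$\gamma(\pi) = a \sum_{B \in \pi} |B| (n - |B|) f_{|B|}, \qquad
\Gamma_\pi(w) = a \sum_{B \in \pi} (n - |B|) \sum_{i \in B} \frac{d_i}{Z_i} \, .$$

\subsection{The mean flow}

Suppose that $w = \sum_U \mu_U \one_U \in \Delta$ and $\chi_B(w) = 0$. The
trios of positive mass that meet $B$ have all their active members in $B$,
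and their total mass is $|B|$. In this subsection, sums over $U$ run over
these trios. Let $\nu = \nu(U)$ be the number of active members of $U$. Put
$b_i = Z_i^{-1/2}$, and let $b(U)$ and $b_2(U)$ be the sums of $b_i$ and of
$b_i^2$ over these members. Then
\begin{equation} \label{eq:trio}
d_i = 2 \sum_{U \ni i} \mu_U, \qquad
2 \sum_{\{i,j\} \subseteq B} w_{ij} b_i b_j =
\sum_U \mu_U \big( b(U)^2 - b_2(U) \big), \qquad
b_2(U) \geq \frac{b(U)^2}{\nu} \, .
\end{equation}
We write $y_i$ for the total weight from $i$ to other active agents.

\begin{lem} \label{lem:hazard}
For every $\pi$ and every $w \in \Delta_\pi$, we have
$\Gamma_\pi(w) \geq \gamma(\pi)$.
\end{lem}

\noindent{\sc Proof:} We show that the average of $d_i/Z_i$ over a block of
size $k$ is at least $f_k$. If $k = 1$, the agent spreads weight~2 over $n$
stag hunters, so $Z_i \leq 2(n-1)/n$, as required.

If $k \geq 2$, then $2 Z_i \leq d_i^2 - y_i^2/(k-1)$. Hence
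$d_i/Z_i \geq F_k(d_i,y_i)$, where
$$F_k(d,y) = \frac{2d}{d^2 - y^2/(k-1)} =
\frac{1}{d - y/\sqrt{k-1}} + \frac{1}{d + y/\sqrt{k-1}} \, .$$
This function is convex where both denominators are positive. It is
therefore enough to bound it at the block average $(d,y)$ of the points
$(d_i,y_i)$. That average is a convex combination of the points
$(2\nu, \nu(\nu-1))$, namely $(2,0)$, $(4,2)$ and $(6,6)$. In Three's Company
only the last occurs, and $F_k(6,6) = f_k$.

In the Stag Hunt, $d \leq 6$ and $y \geq \max(0, 2d-6)$. For $k \geq 4$ we
need
$$(k-1) d^2 - y^2 - 6(k-2) d \leq 0 \, .$$
This is clear if $d \leq 3$. Otherwise the left side is at most
$(d-6)((k-5)d + 6) \leq 0$. For $k = 3$, use $F_3 \geq F_4 \geq 1/2$. For
$k = 2$ we have $y = d-2$ and $d \leq 4$, so $F_2 = d/(2d-2) \geq 2/3$.
$\Cox$

\medskip
Fix a nonempty proper subset $S$ of $A$, and let $v(w)$ be the restriction
of $w$ to the edges between $S$ and $A \setminus S$. For such an edge, each
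product $w_{il} w_{lj}$ in~(\ref{eq:r}) has exactly one factor from $v(w)$.
Thus
\begin{equation} \label{eq:K}
v(r(w)) = K(w) \, v(w),
\end{equation}
where the matrix $K(w)$ is nonnegative and Lipschitz on $\Delta^+$, with
diagonal entries given by the parenthesis in~(\ref{eq:r}). In particular, a
cut of weight zero keeps weight zero under the flow. The next lemma says
that a cut of small positive weight grows.

\begin{lem} \label{lem:repel}
There are $\eta_0 \in (0,1)$ and $s_0 < \infty$ such that, whenever
$w \in \Delta$ and $0 < \chi_S(w) \leq \eta_0$, we have
$\chi_S(\Phi_s w) \geq 8 \chi_S(w)$ for some $s \leq s_0$.
\end{lem}

\noindent{\sc Proof:} If not, there are $w^m$ with $0 < \chi_S(w^m) \to 0$
and $\chi_S(\Phi_s w^m) < 8 \chi_S(w^m)$ for all $s \leq m$. Pass to a
subsequence along which $w^m \to w^*$ and $v(w^m)/\chi_S(w^m) \to v^*$.
By~(\ref{eq:K}), the solution of
$$v' = (K(\Phi_s w^*) - {\rm Id}) \, v, \qquad v(0) = v^*,$$
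has total mass at most~8 for all $s$. We show that it is unbounded.

Consider the graph on $A$ formed by the edges of positive weight under
$w^*$. Its components do not change along the flow, since zero cuts stay
zero and positive edges stay positive. Choose components $B \subseteq S$ and
$B' \subseteq A \setminus S$ such that $v^*$ does not vanish on
$B \times B'$. For $i \in B$ and $j \in B'$, with coefficients evaluated at
$\Phi_s w^*$,
$$v_{ij}' = \left( \frac{d_i}{Z_i} + \frac{d_j}{Z_j} - 1 \right) v_{ij}
+ \sum_{l \in B \setminus \{i\}} \frac{w_{il}}{Z_l} v_{lj}
+ \sum_{l \in B' \setminus \{j\}} \frac{w_{lj}}{Z_l} v_{il} \, .$$
Since $B$ and $B'$ are connected, all these $v_{ij}$ are positive for
$s > 0$. Divide by $v_{ij}$ and sum. Pair the terms using
$v_{lj}/(Z_l v_{ij}) + v_{ij}/(Z_i v_{lj}) \geq 2 b_i b_l$. This gives
$$\frac{d}{ds} \sum_{B \times B'} \log v_{ij} \geq
|B'| \Lambda(B) + |B| \Lambda(B') - |B||B'|,$$
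where
$\Lambda(B) = \sum_{i \in B} d_i b_i^2 + 2 \sum_{\{i,l\} \subseteq B}
w_{il} b_i b_l$. By~(\ref{eq:Z}), $b_i d_i \geq \sqrt{2}$. So
by~(\ref{eq:trio}) and Cauchy--Schwarz,
$$\Lambda(B) = \sum_U \mu_U \big( b(U)^2 + b_2(U) \big)
\geq \frac{4}{3} \sum_U \mu_U b(U)^2
\geq \frac{4}{3|B|} \Big( \sum_{i \in B} \frac{b_i d_i}{2} \Big)^2
\geq \frac{2|B|}{3} \, .$$
The same holds for $B'$. The sum of logarithms therefore grows at rate at
least $|B||B'|/3$, a contradiction. $\Cox$

\medskip
Call every partition in Three's Company {\em regular}. In the Stag Hunt,
call $\pi$ regular if each block has size~1 or size at least~5. For regular
$\pi$, define $w^\pi \in \Delta_\pi$ by letting each singleton choose a
uniform pair of stag hunters, and each other active agent a uniform pair
from the rest of her block. Then $\Gamma_\pi(w^\pi) = \gamma(\pi)$. Call $e$
a {\em core} edge if $w^\pi_e > 0$, and let $\sigma(w)$ be the total weight
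on the other edges. Put
$$D(w) = |w - w^\pi|^2 + \sigma(w), \qquad
\Psi(w) = \sum_{e \; {\rm core}} \log (w^\pi_e / w_e) \, .$$

\begin{lem} \label{lem:lyap}
Let $\pi$ be regular, possibly with a single block, and let
$w \in \Delta_\pi$.
\begin{enumerate}
\item $\Psi(w) \geq c D(w)$ and $\Gamma_\pi(w) \leq \gamma(\pi) + C D(w)$.
Near $w^\pi$ we also have $\Psi(w) \leq C D(w)$.
\item If $\Psi(w) < \infty$, then
$\nabla \Psi(w) \cdot (r(w) - w) \leq - c D(w)$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} All these quantities are sums over blocks, so consider
one block $B$, of size $k$, and the edges incident to it. By symmetry,
$w^\pi$ and $\nabla \Gamma_\pi(w^\pi)$ are each constant on its core edges.
Counting edges in each trio shows that $\sum_{\rm core} (w^\pi_e - w_e)$ lies
between $\sigma$ and $3\sigma/2$. Part~1 follows from Taylor's theorem and
the strong convexity of $-\log$ on bounded intervals.

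For part~2 we must show that $Q := \sum_{\rm core} r_e / w_e$ exceeds the
number of core edges by at least $cD$. If $B = \{i\}$, then
$Q = 2(n-1)/Z_i$ and $Z_i = 2(n-1)/n - D/2$, which gives the claim.

Now let $k \geq 3$, and put
$$\ell_i = (k-1) d_i - y_i = \sum_{U \ni i} \mu_U (2k - 1 - \nu) \, .$$
The first term of~(\ref{eq:r}) contributes $\sum_i \ell_i b_i^2$ to $Q$. The
last term contributes three numbers for each triple $\{i,j,l\} \subseteq B$,
namely $z_l = b_l^2 w_{il} w_{lj} / w_{ij}$ and its two rotations. We have
$\sqrt{z_i z_j} = w_{ij} b_i b_j$ and
$z_i + z_j + z_l \geq \sqrt{z_i z_j} + \sqrt{z_j z_l} + \sqrt{z_l z_i}$.
Using~(\ref{eq:trio}),
\begin{align*}
Q & \geq \sum_{i \in B} \ell_i b_i^2
+ (k-2) \sum_{\{i,j\} \subseteq B} w_{ij} b_i b_j \\
& = \sum_U \mu_U \left[ \Big( \frac{3k}{2} - \nu \Big) b_2(U)
+ \frac{k-2}{2} \, b(U)^2 \right]
\; \geq \; \sum_U \mu_U \, m_\nu \, b(U)^2,
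\end{align*}
where $m_1 = 2k-2$, $m_2 = 5k/4 - 2$ and $m_3 = k-2$.

The ratio $(2k-1-\nu)^2/m_\nu$ equals $4(k-2)$ when $\nu = 3$. It is strictly
smaller for $\nu = 1$ if $k > 3$, and for $\nu = 2$ if $k^2 - 6k + 7 > 0$.
Both conditions hold when $k \geq 5$, and in Three's Company only $\nu = 3$
occurs. The trios with $\nu < 3$ have total mass $\sigma/2$. By
Cauchy--Schwarz,
\begin{equation} \label{eq:CS}
\Big( \sum_{i \in B} \ell_i b_i \Big)^2
= \Big( \sum_U \mu_U (2k-1-\nu) \, b(U) \Big)^2
\leq Q \, \big( 4k(k-2) - c \sigma \big) \, .
\end{equation}

To bound the left side from below, put
$V_i = \sum_{j \in B \setminus \{i\}} (w_{ij} - y_i/(k-1))^2$. Then
$2 Z_i + V_i \leq d_i^2 - y_i^2/(k-1)$, and so
$$\ell_i^2 = (k-2) \big( (k-1) d_i^2 - y_i^2 \big) + (k-1)(d_i - y_i)^2
\geq (k-1)(k-2)(2 Z_i + V_i) \, .$$
The left side of~(\ref{eq:CS}) is thus at least
$2k^2 (k-1)(k-2)(1 + c \sum_i V_i)$. Consequently
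$$Q \geq \binom{k}{2} + c \Big( \sigma + \sum_i V_i \Big) .$$
Finally, any two core edges differ by $O((\sum_i V_i)^{1/2})$, and their mean
differs from the value in $w^\pi$ by $O(\sigma)$. Hence
$D \leq C (\sigma + \sum_i V_i)$. $\Cox$

\subsection{The process as a perturbation of the flow}

Put $h_t = 1/L_{t+1}$ and, for $t \geq 1$, $\ee_t = \beta^t / L_t$. Then
$L_{t+1}/L_t = 1 + \ee_t$, $1/L_t = x + \ee_t$, and
$\ee_t \leq \min(1/t, 2h_t)$. It follows that
\begin{equation} \label{eq:sums}
0 \leq \sum_{u=t}^{t'-1} \ee_u - \log \frac{L_{t'}}{L_t} \leq 1, \qquad
\sum_{u \geq t} \ee_u h_u = \ee_t, \qquad
\sum_{u \geq t} \ee_u \leq \frac{\beta^t}{x} \, .
\end{equation}

Let $\xi_t = \sum_{i \in A} \one_{U(i,t)}$. For $t \geq 1$ define
$$w(t) = \frac{1}{L_t} \sum_{u<t} \beta^{t-1-u} \xi_u \in \Delta, \qquad
\wh(t) = \frac{W(t)}{L_t} \in \Delta^+ \, .$$
For the second inclusion, note that the constant vector is a multiple of
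$\sum_U \one_U$. We have
\begin{equation} \label{eq:SA}
w(t+1) = w(t) + h_t (\xi_t - w(t)), \qquad
\E (\xi_t \mid \F_t) = r(\wh(t)) \, .
\end{equation}
Let $I_t$ be the number of stag hunters who invite at least one hare hunter
at time $t$, with $I_t = 0$ in Three's Company. Entrywise,
$$0 \leq \wh(t) - w(t) \leq C \delta_t, \qquad \mbox{where }
\delta_t = \ee_t + \frac{1}{L_t} \sum_{u<t} \beta^{t-1-u} I_u \, .$$
Put $J = \sum_{u \geq 0} h_u I_u$. The middle identity
in~(\ref{eq:sums}) gives
\begin{equation} \label{eq:J}
\sum_{u \geq t} h_u \delta_u \leq \ee_t + J \, .
\end{equation}
Let $G$ be the event that $\sum_t I_t \leq x^{-1/2}$ and that $I_t = 0$ for
all $t \geq x^{-2}$.

\begin{lem} \label{lem:stags}
\begin{enumerate}
\item For each fixed $\lambda > 0$, $\E e^{\lambda J}$ is bounded as
$x \to 0$.
\item $\P(G^c)$ tends to zero faster than any power of $x$.
\item Given any history up to time $t_1$ with $I_t = 0$ for $t < t_1$, the
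expectation of $J$ and the probability that a stag hunter ever invites two
hare hunters are both at most $C/t_1$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} By H\"older's inequality and the union bound, we may
treat the stag hunters one at a time. Call an invitation of hers a success
if it goes to two stag hunters, and a failure otherwise. Multiply her
propensities at time $t$ by $\beta^{-t}$. Each hare hunter then has weight~1.
The stag hunters have total weight at least $n-1$, and at least
$8 \sum_{l=1}^k \beta^{-l} = 8/\ee_k$ after her $k$th success. No one of them
carries more than half of this total.

As in~(\ref{eq:Z}), it follows that after $k$ successes her probability of
failure is at most $q_k = \min(q, C\ee_k)$, where $q = q_0 < 1$ is a
constant. Her probability of inviting two hare hunters is at most
$C \ee_k^2$. Let $X_k$ be her number of failures between successes $k$ and
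$k+1$. Given the past at the $k$th success, $\P(X_k \geq j) \leq q_k^j$.
These failures contribute at most $\sum_{j=1}^{X_k} 1/L_{k+j}$ to $J$.

For part~1, choose $k_0$ so that $q_k \leq 1/4$ and $\lambda h_k \leq \log 2$
for $k \geq k_0$ and small $x$. For such $k$, the conditional expectation of
$e^{\lambda h_k X_k}$ is at most $1 + 4 \lambda h_k q_k$. The product of
these bounds is bounded, by~(\ref{eq:sums}). For each $k < k_0$ the
contribution to $J$ is at most $1 + \log(1 + X_k) + x X_k$. Its exponential
moment of order $\lambda$ is bounded for small $x$, by the geometric tail.

For part~2, fix $\theta > 0$ with $q e^\theta < 1$. Then
$\E \exp(\theta \sum_k X_k) \leq \prod_k (1 + C q_k) \leq x^{-C}$. So she has
more than $x^{-1/2}/n$ failures with probability at most
$x^{-C} \exp(-c x^{-1/2})$. If she has no more than this, a failure at a time
$t \geq x^{-2}$ requires $X_k \geq 1$ for some $k \geq x^{-2}/2$.
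By~(\ref{eq:sums}), this has probability at most $C x^{-1} e^{-1/(2x)}$.

In part~3 only $k \geq t_1$ contribute. The two quantities are at most
$C \sum_{k \geq t_1} h_k \ee_k$ and $C \sum_{k \geq t_1} \ee_k^2$. $\Cox$

\medskip
The stag hunters' propensities do not depend on the hare hunters' choices.
We may therefore condition on the entire sequence of stag hunters' choices
without changing the rule followed by the active agents. Write $\P^*$ and
$\E^*$ for this conditioning. It makes $\delta_t$, $J$ and $G$ deterministic,
and it has no effect in Three's Company.

Let $t_x = \lceil 1/x \rceil$ and $s(t,u) = h_t + \cdots + h_{u-1}$. On $G$,
for $t \geq t_x$, we have $x \leq h_t \leq 2x$ and $\delta_t \leq 3\sqrt{x}$.
Apply Azuma's maximal inequality to the martingale part of~(\ref{eq:SA}),
and then Gronwall's inequality. For any fixed $\bar{s}, \eta > 0$, this gives
a $c > 0$ such that, on $G$ and for $t \geq t_x$,
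\begin{equation} \label{eq:track}
\P^* \Big( \max_{u \geq t : \, s(t,u) \leq \bar{s}}
| w(u) - \Phi_{s(t,u)} w(t) | > \eta \; \Big| \; \F_t \Big) \leq e^{-c/x} \, .
\end{equation}

We also need a formula for the conditional probability $p_i(t)$ that the
trio chosen by $i \in A$ at time $t$ crosses $\pi$. Let $A_i$ be the set of
active agents outside her block. Then
\begin{equation} \label{eq:p}
p_i(t) = \sum_{j \in A_i} \wh_{ij}(t) \, g_{ij}(\wh(t)), \qquad
g_{ij}(w) = \frac{1}{Z_i} \Big( d_i - \frac{w_{ij}}{2}
- \frac{1}{2} \sum_{l \in A_i} w_{il} \Big) .
\end{equation}
On $\Delta^+$, the function $g_{ij}$ is Lipschitz and is at least
$d_i/(4Z_i) \geq c$. On $\Delta_\pi$ it equals $d_i/Z_i$.

\subsection{Upper bounds}

The first lemma bounds the chance of having few crossings by time $t_x$.
The second shows that many crossings make a later separation unlikely. Fix
$\pi$ with at least two blocks. Let $M_t$ count the crossing trios chosen by
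active agents before time $t$, and note that
\begin{equation} \label{eq:M}
\chi_\pi(w(t)) \geq \ee_t M_t \, .
\end{equation}

\begin{lem} \label{lem:early}
For each fixed $\theta > 0$ and all $1 \leq t \leq t_x$,
$$\E \, e^{-\theta M_{t_x}} \leq C x^{\gamma(\pi)}, \qquad
\E \big( e^{-\theta M_{t_x}} ; \, M_t \geq 1 \big)
\leq C x^{\gamma(\pi)} (xt)^c \, .$$
\end{lem}

\noindent{\sc Proof:} Write $\gamma = \gamma(\pi)$ and
$\chi = \chi_\pi(w(u))$. Replacing crossing trios by noncrossing ones shows
that $w(u)$ is within $C\chi$ of $\Delta_\pi$. Also
$\wh_{ij}(u) \geq a \ee_u + w_{ij}(u)$. Thus~(\ref{eq:p}) and
Lemma~\ref{lem:hazard} give
$\sum_i p_i(u) \geq \ee_u (\gamma - C\delta_u - C\chi) + c\chi$.
Since $\ee_u \leq 1/u$, we deduce from~(\ref{eq:M}) that there are constants
$t_0$ and $\kappa > 0$ with
$$\sum_i p_i(u) \geq \ee_u (\gamma + \kappa M_u - C \delta_u)
\qquad (u \geq t_0) \, .$$

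Given $\tau \geq t_0$, set $\theta_\tau = \theta$ and define backward
$\theta_u = \theta_{u+1} + \kappa \ee_u (1 - e^{-\theta_{u+1}})$. The
increment of $M$ is a sum of conditionally independent indicators, so
$$\E^* \big( e^{-\theta_{u+1} M_{u+1}} \mid \F_u \big) \leq
\exp \big( - \theta_u M_u - \gamma \ee_u + \gamma \ee_u e^{-\theta_{u+1}}
+ C \ee_u \delta_u \big) \, .$$
Since $c \ee_u \leq \theta_u - \theta_{u+1} \leq \kappa$, we have
$\sum_u \ee_u e^{-\theta_{u+1}} \leq C \int_0^\infty e^{-z} dz$. Iterating,
and using~(\ref{eq:sums}) and~(\ref{eq:J}), we get for $t_0 \leq t \leq \tau$
\begin{equation} \label{eq:yule}
\E^* \big( e^{-\theta M_\tau} \mid \F_t \big) \leq
C e^{CJ} (L_t / L_\tau)^\gamma \, e^{-\theta_t M_t} \, .
\end{equation}
Take $t = t_0$ and $\tau = t_x$. Since $L_{t_x} \geq 1/(2x)$, the first claim
follows from Lemma~\ref{lem:stags}.

For the second we may assume $t \geq t_0$. With $\tau = t_x$ we have
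$\theta_t - \theta \geq c \log (L_{t_x}/L_t)$, and $L_t \leq t$. So on
$\{ M_t \geq 1 \}$,
$$e^{-\theta_t M_t} \leq C (xt)^c e^{-\theta M_t} \, .$$
Insert this in~(\ref{eq:yule}), apply~(\ref{eq:yule}) again on the interval
from $t_0$ to $t$, and use Lemma~\ref{lem:stags} once more. $\Cox$

\begin{lem} \label{lem:recover}
There are $\eta_1 \in (0,1)$ and $c_0 > 0$ with the following property. For
a nonempty proper subset $S$ of $A$, let
$$R_S = \{ \chi_S(w(t)) \geq \eta_1 \mbox{ for all }
x^{-2} \leq t \leq e^{c_0/x} \} \, .$$
Then on $G$,
$$\P^* (R_S^c \mid \F_{t_x}) \leq C \exp \big( - c \, \chi_S(w(t_x)) / x \big) .$$
\end{lem}

\noindent{\sc Proof:} Write $\chi_t = \chi_S(w(t))$. Suppose that
$t \geq t_x$ and $0 < \chi_t \leq \eta_0$. Let $t'$ be the first integer
after $t$ for which $\chi_S(\Phi_{s(t,t')} w(t)) \geq 6 \chi_t$. This time is
$\F_t$-measurable. Weights decay at rate at most~1 under the flow, so
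Lemma~\ref{lem:repel} shows that $t'$ exists and $s(t,t') \leq s_0 + 1$. We
claim that
\begin{equation} \label{eq:double}
\P^* (\chi_{t'} < 2 \chi_t \mid \F_t) \leq 2 \exp(-c_1 \chi_t / x)
\end{equation}
for a constant $c_1 > 0$.

Let the row vector $\psi(s)$ solve $\psi' = \psi \, ({\rm Id} - K(\Phi_s w(t)))$,
with all entries equal to~1 at $s = s(t,t')$. Since $K$ is nonnegative and
bounded, the entries of $\psi$ on $[0, s(t,t')]$ lie between two positive
constants. Put $\psi_u = \psi(s(t,u))$ and $H_u = \psi_u \, v(w(u))$. The
product $\psi(s) \, v(\Phi_s w(t))$ is constant in $s$. Hence
$H_t \geq 6 \chi_t$, while $H_{t'} = \chi_{t'}$.

By~(\ref{eq:SA}), $H_{u+1}$ equals $(1 - h_u) \psi_{u+1} v(w(u))$ plus a sum
of conditionally independent variables in $[0,Cx]$, one for each active
agent. By~(\ref{eq:K}) and $\wh \geq w$, their total mean is at least
$h_u \psi_{u+1} K(\wh(u)) v(w(u))$. For small $\theta$ and
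$0 \leq \lambda \leq \theta/x$, it follows that
$$\E^* (e^{-\lambda H_{u+1}} \mid \F_u) \leq \exp \Big( - \lambda \psi_{u+1}
\big[ (1-h_u) {\rm Id} + (1 - C\theta) h_u K(\wh(u)) \big] v(w(u)) \Big) .$$
Suppose $|w(u) - \Phi_{s(t,u)} w(t)| \leq \eta$. The differential equation
for $\psi$ then bounds the right side by $\exp(-\lambda \rho H_u)$, where
$\rho = 1 - Cx(\theta + \eta + \sqrt{x})$. Here $C$ does not depend on
$\theta$ or $\eta$. Since $t' - t \leq (s_0+1)/x$, we may fix $\theta$ and
$\eta$ so small that $\rho^{t'-t} \geq 1/2$.

Let $E$ be the event that $w(u)$ is within $\eta$ of the flow for all
$t \leq u < t'$. Iterating backward from $t'$ gives
$$\E^* \big( e^{-\theta \chi_{t'}/x} \one_E \mid \F_t \big)
\leq e^{-3 \theta \chi_t / x} \, .$$
By Markov's inequality and~(\ref{eq:track}), the probability
in~(\ref{eq:double}) is at most $e^{-\theta \chi_t/x} + e^{-c/x}$. This proves
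the claim, since $\chi_t \leq 1$.

If instead $\chi_t > \eta_0$, put $t' = t+1$, so that $\chi_{t'} \geq \eta_0/2$
surely. Start at $t_x$ and repeat the step $t \mapsto t'$. Call a step good
if $\chi_{t'} \geq \min(2\chi_t, \eta_0/2)$. Put $z = \chi_{t_x}/x$. We may
assume $z \geq 1$, since otherwise the lemma is trivial. After $k$ good
steps the cut has weight at least $\min(2^k z x, \eta_0/2)$. Take
$c_0 = c_1 \eta_0 / 4$. The probability that one of the first
$\lceil e^{c_0/x} \rceil$ steps is not good is at most
$$2 \sum_{k \geq 0} e^{-c_1 2^k z} +
2 \lceil e^{c_0/x} \rceil e^{-c_1 \eta_0/(2x)} \leq C e^{-cz},$$
where we used $z \leq C/x$.

If all these steps are good, the level $\eta_0/2$ is reached by time
$O(x^{-1} \log(1/x))$ and holds at the end of every later step. A step lasts
at most $C/x$ rounds and $\chi_{u+1} \geq (1-2x) \chi_u$, so within a step
the cut shrinks by at most a constant factor. Thus $R_S$ holds for a
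suitable $\eta_1$. $\Cox$

\medskip
We now combine the two lemmas. Since $\ee_{t_x} \geq cx$,
inequality~(\ref{eq:M}) gives a block $B$ of $\pi$, determined at time $t_x$,
with $\chi_B(w(t_x)) \geq c x M_{t_x}$. So for some $\theta > 0$, on $G$,
\begin{equation} \label{eq:cond}
\P^* \Big( \bigcap_{B \in \pi} R_B^c \; \Big| \; \F_{t_x} \Big)
\leq C e^{-\theta M_{t_x}} \, .
\end{equation}
Lemmas~\ref{lem:stags} and~\ref{lem:early} then yield
\begin{equation} \label{eq:upper}
\P \Big( \bigcap_{B \in \pi} R_B^c \Big) \leq C x^{\gamma(\pi)} \, .
\end{equation}

Let $\gamma_*$ be the minimum of $\gamma(\pi)$ over partitions with two
blocks. Let $\bar{w} = w^{\{A\}}$ be the uniform network on the active
agents.

\begin{lem} \label{lem:mixed}
For each $\eta > 0$ there is a $c_2 > 0$ such that, with probability at
least $1 - C x^{\gamma_*}$, we have $|w(t) - \bar{w}| \leq \eta$ for all
$2x^{-2} \leq t \leq e^{c_2/x}$.
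\end{lem}

\noindent{\sc Proof:} In Three's Company, $R_S$ holds automatically if $S$ or
its complement has at most two members, because then $\chi_S \geq 2$ on
$\Delta$. In every other case,~(\ref{eq:upper}) applies to
$\{ S, A \setminus S \}$. So $G$ and all the $R_S$ hold with probability at
least $1 - C x^{\gamma_*}$.

Let $\Delta'$ be the compact set of $w \in \Delta$ with $\chi_S(w) \geq \eta_1$
for all nonempty proper $S$. For $w \in \Delta'$, the positive edges within
$A$ form a connected graph. By~(\ref{eq:r}) and induction on graph distance,
all edges within $A$ are positive under $\Phi_s w$ for $s > 0$. Take $\Psi$
for the regular partition $\{A\}$. By compactness it is bounded on
$\Phi_1 \Delta'$. Lemma~\ref{lem:lyap} shows that $\Psi$ decreases at a rate
bounded below as long as it exceeds any given positive level. Hence
$\Phi_s w \to \bar{w}$ uniformly on $\Delta'$.

Choose $s_1$ so that $|\Phi_s w - \bar{w}| \leq \eta/2$ for all $s \geq s_1$
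and $w \in \Delta'$. For each $t$ in the stated range,
apply~(\ref{eq:track}) from time $t - \lceil s_1/x \rceil$, with tolerance
$\eta/2$. If $c_2 \leq c_0$ is small enough, the sum of the error
probabilities is exponentially small in $1/x$. $\Cox$

\subsection{The lower bound}

\begin{lem} \label{lem:lower}
If $\pi$ is regular, then with probability at least $c x^{\gamma(\pi)}$ no
trio ever crosses $\pi$.
\end{lem}

\noindent{\sc Proof:} We prescribe the first $t_1$ rounds, where $t_1$ is a
large constant. Each stag hunter invites two stag hunters. Each active agent
cycles through the trios she uses in the definition of $w^\pi$, and $t_1$ is
a multiple of all the cycle lengths. This opening has probability bounded
below as $x \to 0$, and it gives $w(t_1) \to w^\pi$.

After the opening, let $\tilde{\P}$ be the law under which each choice of an
active agent is conditioned not to cross, while the stag hunters behave as
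before. Let $E$ be the event that no stag hunter ever invites two hare
hunters. Given the opening, the probability we want is at least
\begin{equation} \label{eq:LR}
\tilde{\E} \Big[ \one_E \prod_{t \geq t_1} \prod_{i \in A} (1 - p_i(t)) \Big] .
\end{equation}
Under $\tilde{\P}$ we have $w(t) \in \Delta_\pi$. On $E$, every cross edge
has $\wh_{ij}(t) = a \ee_t$, so $p_i(t) \leq C \ee_t \leq 1/2$.
By~(\ref{eq:p}), Lemma~\ref{lem:lyap} and $\ee_t \leq \delta_t$,
\begin{equation} \label{eq:cost}
- \sum_i \log (1 - p_i(t)) \leq
\ee_t \big( \gamma(\pi) + C D(w(t)) + C \delta_t \big) \quad \mbox{on } E \, .
\end{equation}

Let $t_2 = \lceil x^{-3/2} \rceil$. Let $\tau$ be the smaller of $t_2$ and
the first time $t \geq t_1$ at which $\Psi(w(t)) > 1$. Before $\tau$ the core
weights are bounded below. The conditioned choices follow~(\ref{eq:rule})
with the cross weights set to zero, so
$\tilde{\E}(\xi_t \mid \F_t) = r(w(t)) + O(\delta_t)$. For $t_1$ large and
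$t < \tau$, Taylor's theorem and Lemma~\ref{lem:lyap} give
$$\tilde{\E} \big( \Psi(w(t+1)) \mid \F_t \big) \leq
\Psi(w(t)) - c h_t D(w(t)) + C h_t \delta_t + C h_t^2 \, .$$
Sum over $t$, using~(\ref{eq:J}), part~3 of Lemma~\ref{lem:stags}, and
$h_t \leq x + 1/t$. We obtain
$$\tilde{\E} \, \Psi(w(\tau)) +
c \, \tilde{\E} \sum_{t_1 \leq t < \tau} h_t D(w(t))
\leq \Psi(w(t_1)) + C/t_1 + C \sqrt{x},$$
with $c$ and $C$ independent of $t_1$.

Take $t_1$ large and then $x$ small. By Markov's inequality and
Lemma~\ref{lem:stags}, with $\tilde{\P}$-probability at least $1/2$ the event
$E$ occurs and
$$J \leq 1, \qquad \tau = t_2, \qquad
\sum_{t_1 \leq t < t_2} h_t D(w(t)) \leq 1 \, .$$
On this event, sum~(\ref{eq:cost}) over $t$, recalling that
$\ee_t \leq 2h_t$. The times before $t_2$ contribute at most
$\gamma(\pi) \log(1/x) + C$. The later times contribute at most
$C \beta^{t_2}/x = o(1)$. Hence~(\ref{eq:LR}) is at least
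$c x^{\gamma(\pi)}$. $\Cox$

\subsection{Proofs of the theorems}

\noindent{\sc Proof of Theorem}~\ref{th:partition}: Take $c_N \leq c_0/2$. If
$\Pi(T) = \pi$, then $\chi_B(w(t)) \leq C \beta^{t-T}$ for every block $B$ and
all $t > T$. So every $R_B$ fails, and~(\ref{eq:upper}) gives the upper
bound.

By Lemma~\ref{lem:lower}, $\Pi(T)$ equals or refines $\pi$ with probability
at least $c x^{\gamma(\pi)}$. An agent in a block of size $k$ contributes
$(N-k) f_k$ to $\gamma$, and this is strictly decreasing in $k$. Every strict
refinement of $\pi$ therefore has a larger exponent. By the upper bound,
these refinements have total probability $o(x^{\gamma(\pi)})$. This proves
the lower bound.

For $t \leq t_x$, the last assertion follows from~(\ref{eq:cond}), the second
part of Lemma~\ref{lem:early}, and the lower bound just proved. For
$t > t_x$ it is trivial. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:delta}: Apply Lemma~\ref{lem:mixed}
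with $\eta$ equal to half the common edge weight of $\bar{w}$, and take
$c_N = c_2/2$. On the event of that lemma, every edge has $w_e(t) \geq \eta$
at $t = \lfloor e^{c_2/x} \rfloor$. So every edge has been reinforced since
time $T$. This gives the upper bound $C x^{\gamma_*}$, and
Lemma~\ref{lem:lower} gives the matching lower bound.

To compute $\gamma_*$, consider blocks of sizes $k$ and $N-k$, where
$3 \leq k \leq N/2$. Put $z_k = (k-2)(N-k-2)$, which increases with $k$ in
this range. Then
$$3 \gamma = 3k(N-k)(f_k + f_{N-k})
= 5N - 12 + 2 z_k + \frac{2(N-2)(N-4)}{z_k} \, .$$
For $k < k'$, size $k$ gives the smaller exponent exactly when
$z_k z_{k'} > (N-2)(N-4)$. For $N = 6, 7$ only $k = 3$ is available. For
$N \geq 8$,
$$z_3 z_4 - (N-2)(N-4) = N^2 - 16N + 52,$$
which is negative for $8 \leq N \leq 11$ and positive for $N \geq 12$. For
$N = 10$ and $N = 11$ we have $z_4 z_5 = 72 > 48$ and $z_4 z_5 = 120 > 63$.
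So the unique minimizing size is the one stated, and $\gamma_* = \gamma_N$.
A partition with three or more blocks strictly refines one with two, so the
last assertion follows from Theorem~\ref{th:partition}. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:stag}: Let $\gamma^{(k)}$ be the
value of $\gamma$ for blocks of sizes $k \leq n/2$ and $n-k$, so that
$3 \gamma^{(k)} = k(n-k)(f_k + f_{n-k})$. For $n \geq 6$,
$$3 \gamma^{(1)} = \frac{4n}{3} + \frac{2}{3(n-3)}
\leq \frac{4n}{3} + \frac{2}{9} < 2n - \frac{10}{3} \leq 3 \gamma^{(2)} \, .$$
For $k \geq 3$, the bound $f_j \geq (j+1)/(3j)$ gives
$3 \gamma^{(k)} \geq 2k(n-k)/3 + n/3 \geq 7n/3 - 6$. This exceeds
$3 \gamma^{(1)}$ when $n \geq 7$. When $n = 6$, we have
$3 \gamma^{(3)} = 9 > 74/9 = 3\gamma^{(1)}$. Thus
$\gamma_* = \gamma^{(1)} = \alpha_n$.

The partition that separates one hare hunter from the other $n - 1 \geq 5$
is regular. By Lemma~\ref{lem:lower}, with probability at least
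$c x^{\alpha_n}$ she never meets another hare hunter. She then invites two
stag hunters in every round, so the outcome is sub-optimal. It remains to
bound the probability of a sub-optimal outcome by $C x^{\alpha_n}$.

Let $Y_t$ be the total of $W(t)$ over the edges from hare hunters to stag
hunters. A hare hunter $i$ invites at least one stag hunter with probability
at most $(d_i/Z_i)(\wh(t)) \sum_{j \notin A} \wh_{ij}(t)$, and each such trio
adds~2 to $Y$. At $\bar{w}$ we have $2 d_i/Z_i = 2 f_n \leq 5/6$. On $G$ and
for $t \geq 2x^{-2}$, we have $I_t = 0$, $\delta_t \leq 3\sqrt{x}$ and
$1/L_t \leq x + x^2$. So for a small fixed $\eta$, at these times,
$$\E^* (Y_{t+1} \mid \F_t) \leq (1 - x/10) \, Y_t
\quad \mbox{whenever } |w(t) - \bar{w}| \leq \eta \, .$$

Let $t_3 = \lceil 3x^{-2} \rceil$, and let $E$ be the event that
$|w(t) - \bar{w}| \leq \eta$ for all $2x^{-2} \leq t \leq t_3$. Since
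$Y_t \leq C/x$ always, we get $\E^*(Y_{t_3} \one_E) \leq C e^{-c/x}$ on $G$.
From time $t_3$ until a hare hunter next invites a stag hunter,
$Y_t = \beta^{t - t_3} Y_{t_3}$. The conditional probability that such an
invitation ever occurs is therefore at most
$$C x \sum_{t \geq t_3} \beta^{t-t_3} Y_{t_3} = C Y_{t_3} \, .$$
Thus the probability of a sub-optimal outcome is at most
$\P(G^c) + \P(E^c) + C e^{-c/x}$. By Lemmas~\ref{lem:stags}
and~\ref{lem:mixed}, this is $O(x^{\alpha_n})$. $\Cox$

\end{document}
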